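\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{#1.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Lossy Data Compression by Perceptrons with $b$-Bit Weights:
An Efficient Encoder and the Limit of Stable Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A perceptron code restores each symbol of the data by applying an
output function to a Gaussian random projection of a weight vector.
We let the weights have $b$ bits and choose the output functions
freely, one for each symbol. We then determine, up to constant factors,
how closely the rate-distortion limit can be approached by an encoder
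that is stable under small perturbations of the projections. For every
finite-alphabet memoryless source, and every positive rate too small
to reach the minimum possible distortion, the least excess distortion
for long data is of order $1/b$. The lower bound holds for all output
functions and includes the binary code of Hosaka and Kabashima. The
upper bound is attained by square waves with log-uniform frequencies
and an encoder that uses polynomially many operations on real numbers.
When $b$ grows with the data length $M$, a single output function
suffices for an expected excess distortion $O(M^{-1/5}\ln^{9/5}M)$.
\end{abstract}

\maketitle

\section{Introduction}

Shannon's rate-distortion theorem \cite{Shannon} tells how well a
memoryless source can be compressed, but the random code in its proof
is encoded by exhaustive search. Hosaka, Kabashima and Nishimori
\cite{HKN} proposed a random code with a much shorter description: a
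perceptron with binary weights, Gaussian inputs and a nonmonotonic
output function. The replica method predicts that this code attains
the limit for most parameters. Hosaka and Kabashima \cite{HK} then
encoded it by belief propagation, and came near the limit only at low
rates and for some biases of the source. This leaves the question of
whether a perceptron code, perhaps with a better output function, can
be both optimal and efficiently encodable.

Efficient optimal compression has since been obtained from codes with
a special structure. Examples are polar codes \cite{KU} and, for the
Gaussian source, sparse regression codes \cite{VST}. There is numerical
evidence for spatially coupled codes \cite{AMV}. For the perceptron
itself, the incremental algorithms of spin glass theory \cite{IAMP}
have led to a description, by stochastic control, of what Lipschitz
algorithms achieve for a given continuous output function with
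spherical or binary weights \cite{MZ,HSS}. For the binary sign
perceptron this falls strictly short of the storage capacity \cite{ZS}.
These results take the output function as given. We know of none that
says what can be gained by designing it.

We show that the answer is governed by the precision of the weights.
With $b$ bits per weight, no choice of output functions lets a stable
encoder come closer to the limit than $c/b$. In particular, the binary
code cannot be repaired for such encoders by changing its output
function. Conversely, one choice admits an efficient stable encoder
that comes within $C/b$. The input matrix remains fully connected, with
independent and identically distributed Gaussian entries. Here $c$ and
$C$ depend on the source, the distortion function and the rate, which
are subject to the assumptions of the next section. We make no claim
to improve on the running time of polar codes.

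\section{Memoryless sources and the Shannon limit}

The data $\vec y=(y^1,\ldots,y^M)$ are drawn independently from a
distribution $p>0$ on a finite alphabet. They are represented by a
sequence $\tilde{\vec y}$ over another finite alphabet, with distortion
\[
\mathcal D(\vec y,\tilde{\vec y})=\frac1M\sum_{\mu=1}^M d(y^\mu,\tilde y^\mu),
\qquad 0\le d\le d_{\max}.
\]
Representative letters $a$ with the same function $d(\cdot,a)$ are
identified. The Shannon limit $D(R)$ at rate $R$ is the least expected
distortion of a test channel $W(a|y)$ whose mutual information is at
most $R$ bits. We assume throughout that
\begin{equation}
R>0,\qquad D(R)>\sum_y p(y)\min_a d(y,a).
\label{eq:standing}
\end{equation}
For binary data and the Hamming distance, this means that $R$ lies
strictly between zero and the entropy of the source. Under
(\ref{eq:standing}), the dual form of the rate-distortion function
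\cite{Gallager} provides $\beta\in(0,\infty)$ and $\nu(y)>0$ such that
$\ell(y,a)=\nu(y)e^{-\beta d(y,a)}$ satisfies
\begin{equation}
\sum_y p(y)\ell(y,a)\le1\quad\text{for all }a,\qquad
\sum_y p(y)\ln\nu(y)-\beta D(R)=R\ln2 .
\label{eq:dual}
\end{equation}

Positive constants $c,C$ may change from line to line and depend at
most on $p,d,R$. We write $|\cdot|$ for the Euclidean norm and
$\|\cdot\|$ for the operator norm. ``With high probability'' means with
probability tending to one as $M\to\infty$. Encoders may use private
randomness. Their cost is counted in operations on real numbers. A
Gaussian or uniform sample counts as one operation, and so does an
evaluation of the explicit scalar function (\ref{eq:score}) below.

\section{Compression by multibit perceptron and its limitation}

The compressed word is a vector
\[
\vec s\in\mathcal S=\{\pm1,\pm3,\ldots,\pm(2^b-1)\}^N,
\qquad N=\lfloor RM/b\rfloor ,
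\]
so the rate is at most $R$. A \textit{$b$-bit perceptron code} restores it as
\begin{equation}
\tilde y^\mu(\vec s)=f_\mu\!\left(\frac{\vec x^\mu\cdot\vec s}{\sqrt N}\right),
\qquad \mu=1,\ldots,M .
\label{eq:code}
\end{equation}
The $\vec x^\mu$ are the rows of an $M\times N$ matrix $X$ of
independent standard Gaussians. The $f_\mu$ are arbitrary measurable
functions. They may depend on $M$ and may be random, independently of
$X$ and $\vec y$. Encoder and decoder know $X$ and the $f_\mu$. The code
of \cite{HKN,HK} has $b=1$ and $f_\mu(u)=\mathrm{sgn}(k-|u|)$.

Let $X'=\rho X+\sqrt{1-\rho^2}\,\tilde X$, where $\tilde X$ is an
independent copy of $X$. Run an encoder on $X$ and on $X'$ with the
same data, output functions and private randomness, and call the
results $\vec s$ and $\vec s'$. For fixed $b$, the encoder is
\textit{stable} if for every $\delta>0$ there is $\rho\in(0,1)$ such that
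$|\vec s-\vec s'|\le\delta\sqrt N$ with high probability. This is the
usual abstraction of message passing with a bounded number of regular
updates \cite{OGP}. It places no limit on the running time.

\begin{theorem}\label{th:lower}
Assume (\ref{eq:standing}). There is $c>0$ such that for every fixed
$b\ge1$, every choice of output functions and every stable encoder,
$\mathcal D(\vec y,\tilde{\vec y})>D(R)+c/b$ with high probability.
\end{theorem}

\begin{theorem}\label{th:upper}
Assume (\ref{eq:standing}). There is $C$ with the following property.
Whenever $M\ge3$ and $M\ge Cb^5\ln^4M$, there are random output
functions and an encoder using at most $Cb^3M^2\ln^2M$ operations such that
\[
\E\,\mathcal D(\vec y,\tilde{\vec y})\le D(R)+C/b .
\]
For each fixed $b$, this encoder is stable.
\end{theorem}

Thus the least limiting excess distortion of stable encoders, over all
$b$-bit perceptron codes, lies between $c/b$ and $C/b$. The
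construction has two further consequences. The first keeps the form of
the original code, with one output function for all symbols.

\begin{corollary}\label{co:single}
Assume (\ref{eq:standing}). For large $M$ there are $b=b(M)$, a random
function $f$ and an encoder using polynomially many operations such
that the code with $f_1=\cdots=f_M=f$ has
$\E\,\mathcal D\le D(R)+CM^{-1/5}\ln^{9/5}M$.
\end{corollary}

The second concerns the storage problem, where $N$ is a free parameter.
Counting shows that a perceptron with $N$ weights of $b$ bits cannot
store most binary sequences of length greater than $bN$.

\begin{corollary}\label{co:storage}
There is an absolute constant $C_0$ such that the following holds if
$M\ge3$ and
\[
C_0b^4\ln^4M\le N\le M\le(b-36\ln M)N .
\]
For suitable random output functions, an algorithm using polynomially
many operations finds, for any given $\vec y\in\{\pm1\}^M$, a word with
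$\tilde{\vec y}(\vec s)=\vec y$, with probability $1-O(1/M)$.
\end{corollary}

The gap in Theorem \ref{th:lower} is absent for exhaustive search,
even when $b=1$. To see this, let $F$ be the square wave of Sec.\
\ref{sec:alg} for a distribution $Q$, and put
$f_\mu(u)=F(\theta_\mu+Nu)$ with independent uniform $\theta_\mu$. For
two different words, the difference of the phases is Gaussian with
variance at least $4N$. Hence the joint law of any two codewords is
$Q^M\times Q^M$ up to a uniform factor $1+o(1)$. The usual second
moment proof of Shannon's theorem needs nothing more.

The proof of Theorem \ref{th:lower} uses the overlap gap method
\cite{OGP}. For binary weights and a fixed output function, its
mechanism is the known isolation of solutions \cite{HuangK}. The
additional point is that a code which wastes no digit of its weights
must be sensitive to the last digit. This makes the bound uniform in
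the output functions and gives the order $1/b$.

\begin{pf}{Proof of Theorem \ref{th:lower}}
In the first two steps we condition on the output functions; the
estimates are uniform in them. Extend (\ref{eq:code}) to all
$\vec z\in\Real^N$ and put
$\mathcal L(\vec z)=\prod_\mu\ell(y^\mu,\tilde y^\mu(\vec z))$.
By (\ref{eq:dual}), $\E[\mathcal L(\vec z)\,|\,X]\le1$. Call
$\vec s\in\mathcal S$ \textit{good} if
\[
\mathcal L(\vec s)\ge2^{bN}e^{-c_0N},
\]
where $c_0\in(0,0.1]$ will be chosen independently of $b$. Set
$c=c_0R/(2\beta)$. By (\ref{eq:dual}) and the law of large numbers for
$\sum_\mu\ln\nu(y^\mu)$, with high probability every word of distortion
at most $D(R)+c/b$ is good. It suffices to show that the output of a
stable encoder is good with vanishing probability.

For vectors $\vec z,\vec z'$ of any Euclidean space, and a standard
Gaussian vector $\vec x$ in that space, define
\[
K(\vec z,\vec z')=\sum_\mu\Prob\big[f_\mu(\vec x\cdot\vec z/\sqrt N)
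\ne f_\mu(\vec x\cdot\vec z'/\sqrt N)\big].
\]
This obeys the triangle inequality and depends only on the two lengths
and the angle $\angle(\vec z,\vec z')$.

\textit{Step 1: good words are sensitive.}
There is a set of at most $2^{(b-1)N}$ directions that comes within
angle $32\cdot2^{-b}$ of every direction. For $b\le3$ one direction
suffices. For $b\ge4$ use the bound $(3/r)^N$ on the size of an
$r$-net of the unit sphere, with $r=6\cdot2^{-b}$. Let $\pi(\vec s)$
have the length of $\vec s$ and the nearest direction in this set.
Since $|\vec s|^2$ is an integer at most $4^bN$, the map $\pi$ takes at
most $4^bN2^{(b-1)N}$ values. As $\ln2>0.6$, Markov's inequality gives,
with high probability,
\begin{equation}
\mathcal L(\pi(\vec s))\le2^{bN}e^{-0.6N}\quad\text{for all }\vec s\in\mathcal S .
\label{eq:net}
\end{equation}
Let $n(\vec s)$ count the positions at which $\tilde{\vec y}(\vec s)$
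and $\tilde{\vec y}(\pi(\vec s))$ differ, and let $\beta'=\beta d_{\max}$.
Then $\mathcal L(\vec s)\le e^{\beta'n(\vec s)}\mathcal L(\pi(\vec s))$.
Under (\ref{eq:net}), a good word has $e^{\beta'n(\vec s)}\ge e^{0.5N}$,
and therefore
$\mathcal L(\vec s)e^{\beta'n(\vec s)}\ge2^{bN}e^{0.4N}$.
On the other hand, averaging over $\vec y$ and then over the
independent rows of $X$ gives
\[
\E\big[\mathcal L(\vec s)e^{\beta'n(\vec s)}\big]
\le\exp\big[e^{\beta'}K(\vec s,\pi(\vec s))\big].
\]
Put $c_1=0.2e^{-\beta'}$. Markov's inequality and a union bound over
$2^{bN}$ words show that, with high probability, every good word satisfies
\begin{equation}
K(\vec s,\pi(\vec s))>c_1N .
\label{eq:sensitive}
\end{equation}

\textit{Step 2: a range of angles is forbidden.}
Let $0<\delta<1/2$ and $\vartheta=\delta2^{-b}$. Let $X'$ have
correlation $\rho\in[0,1]$ with $X$, and let $\mathcal L'$ be the
corresponding product. Consider pairs for which $\vec s$ satisfies
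(\ref{eq:sensitive}) and
\begin{equation}
\angle(\vec s,\vec s')\le2\vartheta,\qquad
\rho\cos\angle(\vec s,\vec s')\le\cos\vartheta .
\label{eq:window}
\end{equation}
The codewords of $\vec s$ under $X$ and of $\vec s'$ under $X'$ are
those of $\vec z=(\vec s,\vec 0)$ and
$\vec z'=(\rho\vec s',\sqrt{1-\rho^2}\,\vec s')$ under the matrix
$(X,\tilde X)$. Their angle $\vartheta'$ lies in $[\vartheta,\pi/2]$.

Take two vectors of length $|\vec z|$ at an angle at most $\vartheta$.
By tilting their bisector out of their plane, one finds a vector of
length $|\vec z'|$ at angle $\vartheta'$ from both. Their $K$-distance
is therefore at most $2K(\vec z,\vec z')$. At most $33/\delta$ such
steps join $\vec s$ to $\pi(\vec s)$, so
\[
K(\vec z,\vec z')\ge c_1\delta N/66 .
\]
Different letters have different functions $\ell(\cdot,a)$. By
(\ref{eq:dual}) there is thus $\chi\in(0,1]$ with
$\sum_yp(y)\sqrt{\ell(y,a)\ell(y,a')}\le1-\chi$ for all $a\ne a'$. Hence
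\[
\E\sqrt{\mathcal L(\vec s)\mathcal L'(\vec s')}
\le e^{-\chi K(\vec z,\vec z')}\le e^{-3c_0N},
\qquad\text{where we set }c_0=\chi c_1\delta/200 .
\]
Both words are good with probability at most $2^{-bN}e^{-2c_0N}$.

We next count the $\vec s'$ allowed for a given $\vec s$. Each lies
within distance $2\delta\sqrt N$ of the segment of length $2^b\sqrt N$
from the origin in the direction of $\vec s$. Cut this segment into
$\lceil2^b/\delta\rceil$ equal pieces. Two words near the same piece
are within $5\delta\sqrt N$ of each other, so half their difference is
an integer vector of $\ell_1$ norm at most $7\delta^2N$. The number of
such vectors is at most
\[
\delta^{-14\delta^2N}\Big(\sum_{j\in\mathbb Z}\delta^{2|j|}\Big)^N
\le\exp\big[(14\ln(1/\delta)+3)\delta^2N\big].
\]
Fix $\delta$, independently of $b$, so small that this is at most
$e^{c_0N}$. This is possible because $c_0$ is linear in $\delta$. The
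expected number of good pairs under consideration is then at most
$\lceil2^b/\delta\rceil e^{-c_0N}$. Together with Step 1, this shows
that with high probability no two words satisfying (\ref{eq:window})
are good for $X$ and $X'$ respectively.

\textit{Step 3: a stable encoder must enter that range.}
All words have length at least $\sqrt N$. Stability therefore provides
$\rho\in(0,1)$ for which the two outputs are within angle $\vartheta$
with high probability. Choose $n$ with $\rho^n\le\cos\vartheta$. Let
$X_0,\ldots,X_n$ be the stationary Gaussian Markov chain with one-step
correlation $\rho$, and let $\vec s_k$ be the output on $X_k$.
Let $k$ be the first index with $\angle(\vec s_0,\vec s_k)\ge\vartheta$,
or $k=n$ if there is none. With high probability
$(\vec s_0,\vec s_k)$ satisfies (\ref{eq:window}) with $\rho^k$ in place
of $\rho$. By Step 2, applied for each of the $n$ indices, the
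probability that all of $\vec s_0,\ldots,\vec s_n$ are good tends to zero.

We finish with the positive correlation argument of \cite{HS}. Condition
on the data, the output functions and the private randomness. Let $G$ be
the set of matrices on which the output is good, and $q$ its Gaussian
measure. The transition operator $\mathcal P$ of the chain is positive
semidefinite, and $\langle1_G,\mathcal P1_G\rangle\ge q^2$. Jensen's
inequality for the spectral measure of $1_G\mathcal P1_G$ gives
\[
\Prob[X_0,\ldots,X_n\in G]
=\langle1_G,(1_G\mathcal P1_G)^n1_G\rangle\ge q^{n+1}.
\]
Thus $(\E q)^{n+1}\le\E q^{n+1}\to0$.
\end{pf}

\section{\label{sec:alg}Algorithm based on incremental message passing}

The encoder builds a real weight vector from orthogonal increments of
decreasing length and rounds it at the end. While it does so, each
projection performs a random walk to which a drift can be added. The
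amount of drift available is the same on every length scale. We shall
design the code so that the amount required is also the same on every
scale.

The available drift is described by the following lemma. It is an
exact, finite-size counterpart of the asymptotic control constraint in
\cite{MZ,HSS}. Exactness matters here, since the code reads the
projections on scales that differ by a factor of order $2^b$.

\begin{lemma}\label{le:steer}
Let $0<\epsilon<1$ and $T\le\epsilon^2N/400$. Let $\Omega$ be a random
object independent of $X$. For $k\le T$, let $\vec m_k\in\Real^M$ be a
prescribed function of $\Omega$ and of vectors
$\vec\xi_1,\ldots,\vec\xi_{k-1}$, and let $\Gamma$ be the matrix with
columns $\vec m_k$. The procedure below successively produces
orthonormal $\vec v_k\in\Real^N$ and vectors $\vec\xi_k\in\Real^M$ with
the following properties.

(i) The $\vec\xi_k$ are independent standard Gaussian vectors,
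independent of $\Omega$.

(ii) Outside an event of probability at most $3e^{-\epsilon^2N/288}$,
the bound $\|\Gamma\|\le(1-\epsilon)\sqrt N$ implies
\begin{equation}
X\vec v_k=\vec\xi_k+\vec m_k\quad\text{for all }k\le T.
\label{eq:steer}
\end{equation}
\end{lemma}

\begin{pf}{Proof}
Append $T$ private Gaussian rows to $X$, obtaining $\bar X$. Append to
$\vec m_k$ the $k$th unit vector of $\Real^T$ times $\epsilon\sqrt N/4$,
obtaining $\bar{\vec m}_k$. This vector is at distance at least
$\epsilon\sqrt N/4$ from the span of its predecessors. Let
$\vec u_1,\vec u_2,\ldots$ be the Gram--Schmidt orthonormalisation of the
$\bar{\vec m}_k$. Write $U_k=[\vec u_1\cdots\vec u_k]$ and
$V_k=[\vec v_1\cdots\vec v_k]$, and let $\Pi_{U_k},\Pi_{V_k}$ project on
the orthogonal complements of their column spaces.

In round $k$, draw a standard Gaussian $\vec\gamma_k\in\Real^k$ and compute
\[
\vec\zeta_k=\Pi_{V_{k-1}}\bar X^{\top}\vec u_k,\qquad
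\vec\alpha_k=U_k^{\top}\bar{\vec m}_k+\vec\gamma_k,\qquad
Y_k=Z_k\Pi_{V_{k-1}},
\]
where $Z_k$ has rows $\vec\zeta_1,\ldots,\vec\zeta_k$. The round
\textit{succeeds} if $Y_kY_k^{\top}\succ\vec\alpha_k\vec\alpha_k^{\top}$.
In that case put $\vec v^0=Y_k^{\top}(Y_kY_k^{\top})^{-1}\vec\alpha_k$,
which has length less than one. Otherwise put $\vec v^0=\vec0$. Let
$\vec n_k$ be the normalised projection of a fresh Gaussian vector on the
orthogonal complement of
$\vec v_1,\ldots,\vec v_{k-1},\vec\zeta_1,\ldots,\vec\zeta_k$. Set
\[
\vec v_k=\vec v^0+\sqrt{1-|\vec v^0|^2}\;\vec n_k,\qquad
\bar{\vec\xi}_k=U_k\vec\gamma_k+\Pi_{U_k}\bar X\vec v_k ,
\]
and let $\vec\xi_k$ consist of the first $M$ coordinates of
$\bar{\vec\xi}_k$. The $\vec v_k$ are always orthonormal. In a successful
round $U_k^{\top}\bar X\vec v_k=Z_k\vec v_k=\vec\alpha_k$. Hence
$\bar X\vec v_k=\bar{\vec\xi}_k+\bar{\vec m}_k$, which gives (\ref{eq:steer}).

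For (i) we use Gaussian conditioning, as in \cite{BM}. The procedure
sees $\bar X$ only through the vectors $\vec\zeta_k$ and
$\Pi_{U_k}\bar X\vec v_k$. Each of these is one row or column of the
block of $\bar X$ not yet examined, in orthonormal bases determined by
the past. By induction that block remains standard Gaussian given the
past. Thus $\vec\zeta_k$ and $\Pi_{U_k}\bar X\vec v_k$ are conditionally
standard Gaussian on the ranges of their projections. The term
$U_k\vec\gamma_k$ supplies the missing directions of
$\bar{\vec\xi}_k$, which proves (i).

In the same way, for independent standard Gaussians
$\vec\gamma'_k\in\Real^{k-1}$, the vectors
$\vec\zeta_k+V_{k-1}\vec\gamma'_k$ are the rows of a standard Gaussian
$T\times N$ matrix $\tilde Z$. Let $A$ be the $T\times T$ matrix with
columns $\vec\alpha_k$, padded with zeros. Then
\[
Z_T=\tilde Z-E'V_T^{\top},\qquad
A=U_T^{\top}[\bar{\vec m}_1\cdots\bar{\vec m}_T]+E,
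\]
where $E$ and $E'$ are the triangular Gaussian matrices formed from the
$\vec\gamma_k$ and $\vec\gamma'_k$. Each of the bounds
\[
\sigma_{\min}(\tilde Z)\ge\sqrt N-\sqrt T-r,\qquad
\|E\|\le2\sqrt T+r,\qquad\|E'\|\le2\sqrt T+r
\]
fails with probability at most $e^{-r^2/2}$ \cite{DS}. Here we use that
setting entries to zero does not increase the expected norm, by Jensen's
inequality. Take $r=\epsilon\sqrt N/12$. If the three bounds hold and
$\|\Gamma\|\le(1-\epsilon)\sqrt N$, then $\|A\|\le\sqrt N$ and
$\sigma_{\min}(Z_T)-\|A\|\ge\epsilon\sqrt N/4$.

Suppose that the rounds before $k$ have succeeded. For $j<k$, the vector
$Z_k\vec v_j$ is $\vec\alpha_j$ padded with zeros, because
$\vec\zeta_i\perp\vec v_j$ for $i>j$. With $A_k$ the leading $k\times k$
block of $A$, it follows that
\begin{equation}
Y_kY_k^{\top}-\vec\alpha_k\vec\alpha_k^{\top}
=Z_kZ_k^{\top}-A_kA_k^{\top}\succeq\frac{\epsilon^2N}{16}\,I .
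\label{eq:gap}
\end{equation}
So round $k$ succeeds, and (ii) follows by induction.
\end{pf}

We now specify the code. Let $Q$ be a distribution of representative
letters, restricted to its support, and put $H=1/\min_aQ(a)$. Divide the
circle $\Real/\mathbb Z$ into arcs of lengths $Q(a)$, and let the square
wave $F$ equal $a$ on the arc of $a$. Put
$\Lambda=\lfloor(b-2)\ln2\rfloor$, choose $\lambda\ge0$ with
$L=\Lambda-2\lambda\ge1$, and set
\begin{equation}
f_\mu(u)=F(\theta_\mu+g_\mu e^{-\Lambda}u).
\label{eq:f}
\end{equation}
The $\theta_\mu$ are uniform on the circle and the $\ln g_\mu$ are
uniform on $[\lambda,\Lambda-\lambda]$, all independently. For two
letters, $F$ is the window function of \cite{HKN,HK} repeated
periodically. Periodic output functions have been used in universal
quantisation \cite{Boufounos} and in the square wave perceptron
\cite{SWP}. The log-uniform frequencies play the part that an optimised
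degree distribution plays in the curve matching of iterative decoding
\cite{EXIT}.

The encoder is given distributions $P_1,\ldots,P_M$ on the support of
$Q$. Its aim is to make the $\tilde y^\mu$ independent samples from them.
Define a probability density on the circle and its relative entropy by
\[
h^\mu(\phi)=\frac{P_\mu(F(\phi))}{Q(F(\phi))},\qquad
\kappa_\mu=\int h^\mu\ln h^\mu=\sum_aP_\mu(a)\ln\frac{P_\mu(a)}{Q(a)} .
\]
We drop the index $\mu$ when only one row is concerned. Let $h_\sigma$ be
the convolution of $h$ with a centred Gaussian of variance $\sigma$. Its
$n$th Fourier coefficient has modulus at most $e^{-2\pi^2n^2\sigma}$, so
\begin{equation}
|h_\sigma-1|\le e^{-\sigma},\qquad|h'_\sigma|\le e^{-\sigma}
\qquad(\sigma\ge1).
\label{eq:flat}
\end{equation}

The encoder runs Lemma \ref{le:steer} with $\epsilon=1/b$ and
$T=b\Lambda\le b^2$. Put
\[
\tau_k=e^{-2k/b},\qquad t_k=1-\tau_k,\qquad\delta_k=t_k-t_{k-1}.
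\]
Round $k$ occupies the time interval $[t_{k-1},t_k]$. Given
$\eta\in(0,1]$, cut each round into $S=\lceil2N/\eta^2\rceil$ substeps of
equal length in $\ln(1-t)$. For $0\le j<\Lambda$, \textit{stage} $j$
consists of the rounds $jb<k\le(j+1)b$. Its contribution to the weights is
\[
\vec w_j=\sum_{jb<k\le(j+1)b}\sqrt{\delta_k}\,\vec v_k .
\]
Let $\hat{\vec w}_j$ be $\vec w_j$ with each coordinate clipped to
absolute value at most $e^{-j/2}/\sqrt N$. Let $B^\mu$ have increments
$B^\mu(t_k)-B^\mu(t_{k-1})=\sqrt{\delta_k}\,\xi_k^\mu$, interpolated by
private Brownian bridges. The remaining rules are as follows.

\begin{enumerate}
\item Row $\mu$ enters at the beginning of stage
$j_\mu=\lfloor\frac34\ln g_\mu\rfloor$, that is, at time
$t^\mu=1-e^{-2j_\mu}$. Put
\begin{equation}
\phi_\mu=\theta_\mu+g_\mu\,\vec x^\mu\cdot\sum_{j<j_\mu}\hat{\vec w}_j,
\qquad\sigma_\mu=g_\mu^2e^{-2j_\mu}\ge e^{2j_\mu/3}.
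\label{eq:entry}
\end{equation}
Using a private uniform variable, declare the row \textit{active} with
probability $h^\mu_{\sigma_\mu}(\phi_\mu)/(1+e^{-\sigma_\mu})$.

\item An active row carries a number $\omega$, which is zero on entry.
On each later substep $[r,r']$ it is updated by
$\omega_{r'}=\omega_r+(r'-r)a_r+B(r')-B(r)$. Here $a_t=a(t,\omega_t)$ and
\begin{equation}
a(t,\omega)=\frac{\partial}{\partial\omega}\ln h_{g^2(1-t)}(\phi+g\omega).
\label{eq:score}
\end{equation}

\item The messages are $\vec m_1=\vec0$ and
\begin{equation}
m^\mu_{k+1}=\frac{\Delta^\mu_k}{\sqrt{\delta_{k+1}}},\qquad
\Delta_k^\mu=\sum_{[r,r']\text{ in round }k}(1-r')(a^\mu_{r'}-a^\mu_r),
\label{eq:message}
\end{equation}
with $\Delta_k^\mu=0$ if the row is inactive or has not yet entered.

\item Round each coordinate of $e^\Lambda\sqrt N\sum_j\hat{\vec w}_j$ to
one of the two adjacent odd integers, independently and without bias.
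The result is $\vec s$.
\end{enumerate}
The output belongs to $\mathcal S$, since
$e^\Lambda\sum_je^{-j/2}<3\cdot2^{b-2}\le2^b-1$. The function
(\ref{eq:score}) is F\"ollmer's drift \cite{Follmer}. Like the message
$a_\mu^t$ of the belief propagation in \cite{HK}, it is the logarithmic
derivative of a Gaussian-smoothed Boltzmann factor.

\begin{proposition}\label{pr:sample}
There are absolute constants $C_0,C_1$ with the following property. Let
$M\ge3$, $C_0b^4\ln^4M\le N\le M$ and
\begin{equation}
\sum_\mu\kappa_\mu\le e^{-8/b}NL .
\label{eq:load}
\end{equation}
The encoder uses $O(b^2MN/\eta^2)$ operations. On an extension of the
probability space there are independent letters $\hat y^\mu\sim P_\mu$
and an event $\mathcal E$ with $\Prob[\mathcal E^c]\le\eta+1/M$ on which
(\ref{eq:gap}) holds in all rounds, such that
\[
\E\big[1_{\mathcal E}\,\#\{\mu:\tilde y^\mu(\vec s)\ne\hat y^\mu\}\big]
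\le C_1\Big(N+\frac{HM}{L}\Big)e^{-\lambda/4}.
\]
\end{proposition}

\begin{pf}{Proof}
All constants in this proof are absolute. The scalar updates cost
$O(MTS)$ operations. The linear algebra costs $O(TMN)$, since
$T^2\le N\le M$.

\textit{Step 1: the rows are independent.}
Fix $X$, the $g_\mu$ and all private randomness. By (\ref{eq:entry}),
$\phi_\mu-\theta_\mu$ depends only on those $\theta_{\mu'}$ with
$j_{\mu'}<j_\mu$. Hence $\vec\theta\mapsto\vec\phi$ is a
measure-preserving bijection of the torus. The $\phi_\mu$ are therefore
independent and uniform modulo one, and independent of everything just
fixed. We may regard them as given in advance, and let $\Omega$ consist
of the $g_\mu$, the $\phi_\mu$, the variables of rule 1 and the bridges.
By Lemma \ref{le:steer}(i), the $B^\mu$ are independent Brownian motions,
independent of the $g_\mu$, the $\phi_\mu$ and the activity of the rows.
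Given $g$, a row is inactive with probability at most $e^{-\sigma}$. If
it is active, $\phi$ has density $h_\sigma$.

\textit{Step 2: an ideal process.}
For an active row with given $g$, draw $\psi$ with density $h$ and an
independent Brownian motion $\omega$ on $[t^\mu,1]$ starting at zero. Put
$\phi=\psi-g\omega_1$ modulo one, which has density $h_\sigma$. Doing this
independently for all rows, with the same law of the $g_\mu$ and of the
activity, defines the \textit{ideal law}. We put $\hat y=F(\psi)$ for an
active row and draw $\hat y\sim P_\mu$ separately for an inactive one. In
both cases $\hat y^\mu$ has law $P_\mu$.

The pair $(\phi,\omega)$ has density $h(\phi+g\omega_1)$ with respect to
the product of the uniform and Wiener measures. Let $\mathcal F_t$ be
generated by $\phi$ and the path up to time $t$, and write $\tau=1-t$. By
Girsanov's theorem and It\^o's formula, for $t<1$,
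\[
d\omega_t=a_t\,dt+d\tilde B_t,\qquad da_t=\partial_\omega a\;d\tilde B_t,
\]
where $\tilde B$ is an $\mathcal F_t$-Brownian motion. All coefficients
are smooth and bounded for $t\le t_T$. Thus $a_t$ is a martingale, and
rule 2 is the Euler scheme for this diffusion. Differentiating the
Gaussian kernel in (\ref{eq:score}) gives
\[
\tau a_t=\E[\omega_1-\omega_t\,|\,\mathcal F_t],\qquad
\tau\,\partial_\omega a=\tau^{-1}\mathrm{Var}[\omega_1\,|\,\mathcal F_t]-1 .
\]
By construction $\omega_1-\omega_t$ is Gaussian with variance $\tau$.
Jensen's inequality therefore yields, for $q\ge1$,
\begin{equation}
\E a_t^2\le1/\tau,\qquad\|\tau\,\partial_\omega a\|_{L^q}\le1+2q .
\label{eq:moments}
\end{equation}

\textit{Step 3: the required drift on each scale.}
The phase $\phi+g\omega_t$ has density $h_{g^2\tau}$. Hence
$\E a_t^2=g^2J(g^2\tau)$, where $J(\sigma)=\int(h_\sigma')^2/h_\sigma$ is
the Fisher information, a nonincreasing function. De Bruijn's identity
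$\frac{d}{d\sigma}\int h_\sigma\ln h_\sigma=-J(\sigma)/2$ gives
$\int_0^\infty J=2\kappa$, and so
\begin{equation}
\int_0^\infty g^2J(g^2\tau)\,\frac{dg}{g}=\frac\kappa\tau .
\label{eq:scale}
\end{equation}
This is the reason for the log-uniform law: the result depends on $h$
only through $\kappa$.

Let $r<r'$ lie in one round, and put $\tau=1-r$, $\tau'=1-r'$. Count the
increment of $a$ as zero for a row that is inactive or has not entered.
Average over $g$, and extend the integral of the nonnegative function
$g^2[J(g^2\tau')-J(g^2\tau)]$ to all $g>0$. This gives
\begin{equation}
\E(a^\mu_{r'}-a^\mu_r)^2\le\frac{\kappa_\mu}{L}\Big(\frac1{\tau'}-\frac1\tau\Big).
\label{eq:budget}
\end{equation}
Now $\tau'^2(1/\tau'-1/\tau)\le\tau-\tau'$, and martingale increments are
orthogonal. So $\E(\Delta_k^\mu)^2\le\kappa_\mu\delta_k/L$, and
$\E\Delta_k^\mu\Delta_l^\mu=0$ for $k\ne l$. Since
$\delta_k/\delta_{k+1}=e^{2/b}$, the assumption (\ref{eq:load}) implies,
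under the ideal law,
\begin{equation}
\E\,\Gamma^{\top}\Gamma\preceq e^{-6/b}N\,I .
\label{eq:mean}
\end{equation}

\textit{Step 4: all rounds succeed.}
We use the inequality
$\|\int\varphi\,d\tilde B\|_{L^q}\le2\sqrt q\,(\int\|\varphi_t\|_{L^q}^2dt)^{1/2}$
for $q\ge2$ \cite{CK}. With (\ref{eq:moments}), it gives
$\|m_k^\mu\|_{L^q}\le Cq^{3/2}$. Take $q=8\ln M$. Except with probability
$M^{-6}$, every row of $\Gamma$ then has squared length at most
$R_0=Cb^2\ln^3M$.

The matrix Chernoff bound \cite{Tropp} concerns a sum of independent
positive semidefinite $T\times T$ matrices of norm at most $R_0$, whose
mean has norm at most $m$. For $0<u\le1$, the norm of the sum exceeds
$(1+u)m$ with probability at most $Te^{-u^2m/(3R_0)}$. Apply it to the
outer products of the rows of $\Gamma$, replacing those of norm above
$R_0$ by zero, with $m=e^{-6/b}N$ and $u=2/b$. If $C_0$ is large, then
\[
\|\Gamma\|\le e^{-2/b}\sqrt N\le(1-1/b)\sqrt N
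\]
except with ideal probability $1/(2M)$.

It remains to pass to the law of rule 2. On each substep,
$(\tau-\tau')(1/\tau'-1/\tau)\le8/(bS)^2$. By Girsanov's theorem and
(\ref{eq:budget}), the relative entropy of the ideal law with respect to
the Euler law, for all rows together up to time $t_T$, is at most
\[
\frac12\sum_\mu\sum_{[r,r']}\int_r^{r'}\E(a_t^\mu-a_r^\mu)^2dt
\le\frac N2\cdot TS\cdot\frac{8}{(bS)^2}\le2\eta^2 .
\]
By Pinsker's inequality, the two laws can be coupled so that the $g_\mu$,
the $\phi_\mu$, the activities and all values of $\omega$ on the grid
agree, except with probability $\eta$. Let $\mathcal E$ be the event that
they agree, that the above bound on $\|\Gamma\|$ holds, and that the
exceptional event of Lemma \ref{le:steer} does not occur. Then
$\Prob[\mathcal E^c]\le\eta+1/M$ for large $C_0$.

\textit{Step 5: the decoder sees nearly the ideal phase.}
By rule 2, $\omega_t+(1-t)a_t$ changes over a substep by
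$B(r')-B(r)+(1-r')(a_{r'}-a_r)$. Sum this over the substeps and use
(\ref{eq:steer}) and (\ref{eq:message}). On $\mathcal E$, an active row satisfies
\[
\vec x^\mu\cdot\sum_{j\ge j_\mu}\vec w_j
=\omega_{t_T}+\tau_Ta_{t_T}-\Delta_T-e^{-2j_\mu}a_{t^\mu}.
\]
The argument of $F$ in the decoder is therefore $\psi+e_1+e_2+e_3$ modulo
one, where
\begin{align*}
e_1&=g\big(\E[\omega_1|\mathcal F_{t_T}]-\omega_1-\Delta_T-e^{-2j_\mu}a_{t^\mu}\big),\\
e_2&=g\,\vec x^\mu\cdot\Big(\frac{e^{-\Lambda}\vec s}{\sqrt N}-\sum_j\hat{\vec w}_j\Big),
\qquad
e_3=g\,\vec x^\mu\cdot\sum_{j\ge j_\mu}(\hat{\vec w}_j-\vec w_j).
\end{align*}
We estimate $e_1$ and $\psi$ under the ideal law, and $e_2,e_3$ under the
actual law. Put
\[
\varepsilon_\mu=e^{-j_\mu/3}+(g_\mu e^{-\Lambda})^{1/3}\le2 .
\]
Integration over $\ln g_\mu$ gives $\E\varepsilon_\mu\le Ce^{-\lambda/4}/L$.
On $\mathcal E$, the letter $\tilde y^\mu$ can differ from $\hat y^\mu$
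only if the row is inactive, or $\psi$ is within $3\varepsilon_\mu$ of an
end of its arc, or some $|e_i|$ exceeds $\varepsilon_\mu$.

Given $g$, the first event has probability at most
$e^{-\sigma}\le\varepsilon_\mu$. The second has probability at most
$6H\varepsilon_\mu$, because $\psi$ is uniform on its arc. In $e_1$, the
prediction error of $\omega_1$ has second moment at most
$\tau_T=e^{-2\Lambda}$. By (\ref{eq:moments}),
$\E\Delta_T^2\le\tau_{T-1}^2/\tau_T\le C\tau_T$. By (\ref{eq:flat}) and
(\ref{eq:entry}), the last term of $e_1$ has size
$\sigma|h'_\sigma|/h_\sigma\le C/\sigma\le Ce^{-2j_\mu/3}$. The rounding
errors are independent, centred and of variance at most one, so
$\E[e_2^2|g]\le g^2e^{-2\Lambda}$. Thus $e_1$ and $e_2$ have second
moments at most $C\varepsilon_\mu^4$, and exceed $\varepsilon_\mu$ with
probability at most $C\varepsilon_\mu$. These four events together
affect an expected number of at most $CHMe^{-\lambda/4}/L$ rows.

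For $e_3$, note that the procedure of Lemma \ref{le:steer} commutes with
a simultaneous rotation of the rows of $\bar X$ and of its private
vectors in $\Real^N$. Given $\Omega$ and $XX^{\top}$, each $\vec w_j$ is
therefore uniform on a sphere of radius at most $e^{-j}$. Its
coordinates have sixth moment at most $15e^{-6j}/N^3$. Clipping a number
$w$ at level $l$ causes a squared error at most $w^6/l^4$. Hence
\[
\E\big[\,|\hat{\vec w}_j-\vec w_j|^2\;\big|\;\Omega,XX^{\top}\big]\le15e^{-4j}.
\]
Let $X_{[j]}$ consist of the rows with $j_\mu=j$. Their expected number
is at most $4M/(3L)$, and they are chosen independently of $X$. So
$\E\|X_{[j]}\|^2\le C(N+M/L)$. These rows have $g_\mu\le e^{4(j+1)/3}$,
and it follows that
\[
\E\sum_{\mu:\,j_\mu=j}e_3^2\le C(N+M/L)\,e^{8j/3}e^{-4j}.
\]
The expected number of them with $|e_3|>e^{-j/3}$ is at most
$C(N+M/L)e^{-2j/3}$. Summing over $j\ge\lfloor3\lambda/4\rfloor$
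completes the proof.
\end{pf}

\begin{pf}{Proof of Theorem \ref{th:upper}}
For $b<\max(14,R)$ a constant encoder suffices, if $C$ is large. Otherwise
let $W$ be an optimal test channel and $Q$ its output distribution. Use
the code (\ref{eq:f}) with
\[
\lambda=0,\qquad\eta=\frac1{b\ln M},\qquad
P_\mu=(1-\iota)W(\cdot|y^\mu)+\iota Q,\qquad\iota=\frac{14}b .
\]
By convexity of relative entropy and Chebyshev's inequality,
$\sum_\mu\kappa_\mu\le(1-\iota)(1+1/b)MR\ln2$ except with probability
$Cb^2/M$ over $\vec y$. We have $L\ge(b-4)\ln2$ and $N\ge(1-1/b)RM/b$, so
$e^{-8/b}NL\ge(1-13/b)MR\ln2$. Thus (\ref{eq:load}) holds for these
$\vec y$, and Proposition \ref{pr:sample} gives
\[
\E\,\mathcal D\le D(R)+d_{\max}\Big[\iota+\frac{Cb^2}M+\eta+\frac1M
+C_1\Big(\frac NM+\frac HL\Big)\Big]\le D(R)+\frac Cb .
\]
The operation count also follows from the proposition.

To prove stability, fix $b$, so that $T$ is fixed and $M/N$ is bounded.
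Constants may now depend on $b$. Call a vector \textit{continuous} if, for
each $\delta>0$ and all $\rho$ sufficiently near one, its values in the
runs on $X$ and $X'$ are within $\delta$ with high probability. With high
probability both padded matrices have norm $O(\sqrt N)$, their difference
has norm $O(\sqrt{(1-\rho)N})$, and $\mathcal E$ holds in both runs. We show
by induction on $k$ that $\vec m_k/\sqrt N$, $\vec u_k$,
$\vec\zeta_k/\sqrt N$, $\vec v_k$ and $\vec\xi_k/\sqrt N$ are continuous.

Suppose that this is known for earlier rounds and for $\vec m_k/\sqrt N$.
The vector normalised to give $\vec u_k$ has length at least
$\epsilon\sqrt N/4$. The one normalised to give $\vec n_k$ has length at
least $\sqrt N/2$ with high probability. By (\ref{eq:gap}) and
$|\vec\alpha_k|^2\le N$, the matrix $Y_kY_k^{\top}/N$ has a bounded
inverse, and $|\vec v^0|^2\le(1+\epsilon^2/16)^{-1}$. Every operation of
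round $k$ is therefore Lipschitz in the normalised quantities, and
preserves continuity.

Clipping is Lipschitz, so the vector of the phases (\ref{eq:entry})
defined so far, divided by $\sqrt N$, is continuous. The threshold in
rule 1 is 1-Lipschitz in $\phi_\mu$. The activity of a row can thus differ
between the runs only if its phase changes by more than $\delta$, or its
uniform variable is within $\delta$ of the threshold of the first run.
With high probability this concerns at most $4\delta M$ rows when $\rho$
is near one. Summation by parts gives
\[
\Delta_k=\tau_ka_{t_k}-\tau_{k-1}a_{t_{k-1}}+\sum_{[r,r']}(r'-r)a_r .
\]
The function (\ref{eq:score}) is bounded and Lipschitz in $\omega$ and
$\phi$, uniformly in the row and in $t\le t_T$. Hence $\Delta_k$ is
bounded. By Gronwall's inequality it is Lipschitz in
$(\phi,\xi_1,\ldots,\xi_k)$ for an active row, uniformly in $S$. So
$\vec m_{k+1}/\sqrt N$ is continuous, which closes the induction.

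The final rounding also compares continuous quantities with independent
uniform variables. The same threshold argument and $|s_i|<2^b$ show that
$\vec s/\sqrt N$ is continuous.
\end{pf}

\begin{pf}{Proof of Corollary \ref{co:single}}
Let $b$ be the largest integer allowed in Theorem \ref{th:upper}, so that
$b$ is of order $M^{1/5}\ln^{-4/5}M$. Put $b'=b-\lceil7\log_2M\rceil$. Fix
$s_N=2^b-1$ and restrict the other weights to $b'$ bits. Except with
probability $O(1/M)$, these other weights contribute at most $l=2^{b'}M$
to the argument of $f$, for every row and every word. The last weight
contributes independent Gaussian offsets of standard deviation at least
$M^5l$.

Cut the real line into cells of length $M^2l$. Except with probability
$O(1/M)$, the $M$ offsets fall in different cells, each at distance more
than $l$ from the ends. On each cell let $f$ be an independent copy of the
function (\ref{eq:f}) for $b'$ bits, with its argument multiplied by
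$\sqrt{N/(N-1)}$. Given such offsets, the rows see independent frequencies
and independent uniform phases. The code then coincides with the code
(\ref{eq:f}) on $N-1$ weights of $b'$ bits, whose rate is
$R\,(1-O(\ln M/b))$. The distortion estimate in the proof of Theorem
\ref{th:upper}, with $\iota=C\ln M/b$, gives an excess of $O(\ln M/b)$.
\end{pf}

\begin{pf}{Proof of Corollary \ref{co:storage}}
Let $Q$ be uniform on $\{\pm1\}$ and $P_\mu$ the point mass at $y^\mu$, so
that $\kappa_\mu=\ln2$ and $\hat y^\mu=y^\mu$. Take $\lambda=8\ln M$ and
$\eta=1/M$. Then $L\ge(b-4-24\ln M)\ln2\ge1$ and
$e^{-8/b}L\ge(b-36\ln M)\ln2$, so (\ref{eq:load}) holds. By Proposition
\ref{pr:sample}, the probability of any error is at most
$2/M+3C_1Me^{-\lambda/4}=O(1/M)$.
\end{pf}

\section{Summary}

For finite-alphabet memoryless sources and rates satisfying
(\ref{eq:standing}), the best stable encoder of a $b$-bit perceptron code
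misses the Shannon limit by an amount of order $1/b$. The loss cannot be
avoided, because a code that uses the last digit of its weights has
isolated good words. It can be held to this order by spreading the
information evenly over the logarithmic scales of the weights. With
growing precision, a fully connected Gaussian perceptron with one output
function attains the limit in polynomially many real operations.

The lower bound concerns stable encoders and does not exclude every
efficient algorithm. The constants in the two theorems do not match. It
also remains to be decided whether the order $1/b$ can be attained at
fixed $b$ with one output function common to all symbols.

\end{document}
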